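\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\G{\mathbb{G}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title{An elementary proof of the central limit theorem\\ for Wasserstein type costs on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berthet, Fort and Klein proved a central limit theorem for the empirical transport cost between two possibly dependent real samples, by strong approximation of quantile processes. We derive it from the scalar central limit theorem and dominated convergence. The proof works under weaker assumptions: it needs no densities, no separation of the tails and no regular variation. It also covers the trimmed estimator, whose centering has to be corrected.

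\smallskip
\noindent\emph{Keywords:} Central limit theorem, Wasserstein costs, paired samples, Hoeffding type identities.

\noindent\emph{MSC Classification:} 60F05, 62G20, 62G30.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

The transport cost between two laws on $\R$ is estimated by sorting two samples and matching them in order. Berthet, Fort and Klein \cite[Theorem 14]{BFK} showed that this estimator is asymptotically normal around the true cost. Their theorem allows unbounded supports, costs of faster than exponential growth, and any dependence within the pairs of observations. Their proof cuts each half of the quantile interval into four ranges. It uses estimates on extremes, a weighted law of the iterated logarithm, the Bahadur--Kiefer theorem and a Brownian coupling of the two quantile processes. Our purpose is to give a short proof with none of these tools.

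We know of no simpler earlier proof at this level of generality. Berthet and Fort \cite{BF} extend the result by the same method. The Efron--Stein approach \cite{dBL,dBGL,dBGSL} treats independent samples and centers at the expectation of the estimator. A separate bound on the bias is then required; for power costs it is obtained under conditions on the densities, see \cite[Proposition 2.3]{dBGL} and \cite[Theorem 2.2]{survey}. The approach of \cite{HKSM} goes through duality and empirical processes indexed by potentials.

The closest antecedent of our argument is the treatment of $W_1$. There the identity $W_1(F,G)=\int|F-G|$ removes the quantiles from the problem, and the relevant condition is $\int\sqrt{F(1-F)}<\infty$. This is due to del Barrio, Gin\'e and Matr\'an \cite{dBGM}; see \cite{BDM} for paired samples. For other costs there is a classical two-dimensional identity of the same kind, related to Hoeffding's covariance formula. It goes back to Dall'Aglio \cite{DA} for power costs and to Cambanis, Simons and Stout \cite{CSS} for general ones; see also \cite[Section 2]{BL}. We prove the version we need. What we add is that this identity can be linearized under the integral sign, thanks to a monotonicity bound on the remainder.

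\subsection{Setting}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.\ with law $\Pi$ and marginal distribution functions (c.d.f.) $F$ and $G$. The empirical c.d.f.\ of the first $n$ values of each coordinate are $\F_n$ and $\G_n$. A \emph{cost} is a function $c:\R^2\to[0,\infty)$ with $c(x,x)=0$ and
\[
\mathcal P:\qquad c(x',y')-c(x',y)-c(x,y')+c(x,y)\leqslant0\quad\text{for }x\leqslant x',\ y\leqslant y'.
\]
With $F^{-1}(u)=\inf\{x:F(x)\geqslant u\}$ and $0\leqslant\eps<1/2$, put
\[
W_c^{\eps}(F,G)=\int_\eps^{1-\eps}c\big(F^{-1}(u),G^{-1}(u)\big)\,du,\qquad W_c=W_c^0 .
\]
Property $\mathcal P$ is what makes $W_c$ the optimal transport cost \cite{CSS}, but we only use the displayed formula. The estimator is $W_c(\F_n,\G_n)=n^{-1}\sum_{i\leqslant n}c(X_{(i)},Y_{(i)})$, and $W_c^{\eps_n}(\F_n,\G_n)$ is its trimmed version.

\subsection{Overview of the paper}

\noindent\textbf{Organization.} Section \ref{sec:hyp} recalls the hypotheses of \cite{BFK} and extracts from them three weaker conditions. The results are in Section \ref{sec:main}, followed by brief comments in Section \ref{sec:concl} and by the proofs in Section \ref{sec:proof}. Section \ref{sec:app} checks that the original hypotheses imply ours and gives a counterexample on trimming.

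\smallskip
\noindent\textbf{About the assumptions.} We keep the continuity and strict monotonicity of $F$ and $G$, one derivative of $c$, and a square root integrability condition on the tails. The joint law $\Pi$ is arbitrary.

\smallskip
\noindent\textbf{Method.} Let $\mu$ be the positive measure $-\partial_x\partial_yc$. The cost of the mass that moves to the right equals
\[
\int_{a<b}\big(F(a)-G(b)\big)_+\,d\mu(a,b).
\]
Fix $(a,b)$ with $F(a)\neq G(b)$. With probability tending to one, $\F_n(a)-\G_n(b)$ has the sign of $F(a)-G(b)$, and then the linearization of the positive part is exact. So the remainder tends to zero pointwise, and it only has to be dominated. The variance of a binomial variable and the monotonicity of $\F_n$ and $\G_n$ suffice for that.

\section{Notation and assumptions}\label{sec:hyp}

\subsection{Notation}

We write $\|\cdot\|_2$ for the norm of $L^2(\P)$. Saying that $c$ is $\mathcal C_1$ on a set means that $c$ is differentiable at each of its points, with a gradient that is continuous on the set. When $F$ and $G$ have positive densities $f$ and $g$, let $h_X=f\circ F^{-1}$, $h_Y=g\circ G^{-1}$ and $\Pi(u,v)=\P(X\leqslant F^{-1}(u),Y\leqslant G^{-1}(v))$. As in \cite{BFK}, let $\nabla(u)$ be the gradient of $c$ at $(F^{-1}(u),G^{-1}(u))$, and set
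\[
\Sigma(u,v)=\begin{pmatrix}
\frac{\min(u,v)-uv}{h_X(u)h_X(v)}&\frac{\Pi(u,v)-uv}{h_X(u)h_Y(v)}\\[4pt]
\frac{\Pi(v,u)-uv}{h_Y(u)h_X(v)}&\frac{\min(u,v)-uv}{h_Y(u)h_Y(v)}
\end{pmatrix},
\]
\begin{equation}\label{sigma}
\sigma^2(\Pi,c)=\int_0^1\!\!\int_0^1\nabla(u)^{\top}\Sigma(u,v)\nabla(v)\,du\,dv .
\end{equation}

\subsection{Assumptions}

\subsubsection{Conditions $(FG)$, $(C)$ and $(CFG)$}

These are the hypotheses of \cite{BFK}. The laws have positive densities on $\R$, and $m>0$ is a large constant exceeding both medians. Put $\bar u=\max(F(m),G(m))$ and $\psi_X=-\log(1-F)$.

\begin{description}
\item[$(FG1)$] $F$ and $G$ are $\mathcal C_2$ on $\R_+$.
\item[$(FG2)$] $(1-u)|(\log h)'(u)|$ is bounded on $(\bar u,1)$ for $h=h_X,h_Y$.
\item[$(FG3)$] $\frac{1-u}{F^{-1}(u)h_X(u)}$ and $\frac{1-u}{G^{-1}(u)h_Y(u)}$ are bounded on $(\bar u,1)$.
\item[$(FG4)$] $F^{-1}-G^{-1}\geqslant\tau_0>0$ on $[\bar u,1)$.
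\item[$(C1)$] $c$ is $\mathcal C_1$ on the cross $([-m,m]\times\R)\cup(\R\times[-m,m])$.
\item[$(C2)$] $c(x,y)=\rho(|x-y|)$ on $(m,\infty)^2$, where $\rho=e^{l}$. Beyond some $\tau_1\in(0,\tau_0)$, the function $l$ is increasing and belongs to a class of smooth regularly varying functions.
\item[$(C3)$] The Lipschitz constant of $c$ on $\{|x-y|\leqslant\tau\}\cap[-m,m]^2$ tends to $0$ with $\tau$.
\item[$(CFG)$] $(\psi_X\circ l^{-1})'(t)\geqslant2+2\theta/t$ for $t\geqslant l(\tau_1)$, where $\theta>1+\theta_1$ and $\theta_1\in[0,1]$ depends on $l$.
\end{description}

The same conditions are imposed on $(c(-x,-y),-X,-Y)$, with possibly another $\rho$. In each tail the roles of $X$ and $Y$ may be exchanged. We shall not use $(FG1)$--$(FG3)$, $(C3)$ or the regular variation of $l$. Of the constants we only use $\tau_0\geqslant0$ and $\theta>1$.

\subsubsection{Conditions $(A)$}

We say that $(A)$ holds if there is $m>0$ with the following properties.
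\begin{description}
\item[$(A1)$] $F$ and $G$ are continuous and strictly increasing on $\R$, with medians in $(-m,m)$.
\item[$(A2)$] $c$ is $\mathcal C_1$ on $\Omega=(-\infty,m]^2\cup[-m,\infty)^2$.
\item[$(A3)$] The following integrals are finite:
\begin{align*}
&\int_{G(m)}^1\frac{c(m,G^{-1}(u))}{\sqrt{1-u}}\,du, &&\int_0^{F(-m)}\frac{c(F^{-1}(u),-m)}{\sqrt u}\,du,\\
&\int_{F(m)}^1\frac{c(F^{-1}(u),m)}{\sqrt{1-u}}\,du, &&\int_0^{G(-m)}\frac{c(-m,G^{-1}(u))}{\sqrt u}\,du.
\end{align*}
\end{description}
We work on $\Omega$ because $(C)$ imposes no smoothness outside this set.

\begin{proposition}\label{prop}
Conditions $(FG)$, $(C)$ and $(CFG)$ imply $(A)$.
\end{proposition}

\begin{example}
Let $c(x,y)=|x-y|^p$ with $p>1$. By Fubini's theorem, the first integral in $(A3)$ equals $2p\int_m^\infty(y-m)^{p-1}\sqrt{1-G(y)}\,dy$, and similarly for the others. So $(A3)$ holds when $X$ and $Y$ have a finite moment of some order greater than $2p$.
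\end{example}

\section{Statement of the results}\label{sec:main}

\subsection{A linear expansion}

Under $(A1)$, $T=G^{-1}\circ F$ is an increasing homeomorphism of $\R$ whose graph lies in $\Omega$. Define
\begin{equation}\label{xi}
\begin{split}
\xi={}&-\int_\R\partial_xc(a,T(a))\,\big(\one_{X\leqslant a}-F(a)\big)\,da\\
&-\int_\R\partial_yc(T^{-1}(b),b)\,\big(\one_{Y\leqslant b}-G(b)\big)\,db,
\end{split}
\end{equation}
and let $\xi_i$ be the same function of $(X_i,Y_i)$.

\begin{theorem}\label{main}
Assume $(A)$. Then $W_c(F,G)<\infty$, the integrals in \eqref{xi} converge absolutely a.s., $\E\xi=0$ and $\E\xi^2<\infty$. For any sequence $\eps_n\to0$ in $[0,1/2)$,
\begin{equation}\label{expansion}
\sqrt n\,\big(W_c^{\eps_n}(\F_n,\G_n)-W_c^{\eps_n}(F,G)\big)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_\P(1).
\end{equation}
If $F$ and $G$ have positive densities, then the integral \eqref{sigma} converges absolutely and equals $\E\xi^2$.
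\end{theorem}

\subsection{The central limit theorem}

The first assertion below is the central limit theorem of \cite{BFK}.

\begin{corollary}\label{clt}
Assume $(FG)$, $(C)$ and $(CFG)$. Then $\sigma^2(\Pi,c)<\infty$ and
\[
\sqrt n\,\big(W_c(\F_n,\G_n)-W_c(F,G)\big)\to_{law}\mathcal N(0,\sigma^2(\Pi,c)).
\]
For any $\eps_n\to0$ in $[0,1/2)$, the sequence $\sqrt n\,(W_c^{\eps_n}(\F_n,\G_n)-W_c^{\eps_n}(F,G))$ has the same limit. The centering $W_c^{\eps_n}(F,G)$ can be replaced by $W_c(F,G)$ if and only if
\[
\beta_n:=\sqrt n\,\big(W_c(F,G)-W_c^{\eps_n}(F,G)\big)\to0,
\]
and this holds whenever $n\eps_n$ is bounded.
\end{corollary}

\begin{remark}
In the arXiv version of \cite{BFK}, the trimmed statement is centered at $W_c(F,G)$ for every $\eps_n\to0$. In that form it is false, as Section \ref{sec:counter} shows. Corollary \ref{clt} proves it for exactly those sequences for which it is true.
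\end{remark}

\section{Conclusion}\label{sec:concl}

The conditions on densities in \cite{BFK} serve to control quantile processes, and they disappear when the cost is written in terms of c.d.f. What remains is $(A3)$. This is a version of the condition $\int^\infty\sqrt{\P(\rho(X)>x)}\,dx<\infty$, which \cite{BFK} singles out as nearly minimal. We do not claim that it is necessary. Like the original theorem, ours does not cover $W_1$, for which $\mu$ sits on the diagonal and may charge the graph of $T$.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem \ref{main}}

The gradient of $c$ vanishes on the diagonal, where $c$ is minimal. The horizontal and vertical sections of $\Omega$ are intervals meeting the diagonal. On these sections, by $\mathcal P$,
\begin{equation}\label{mono}
b\mapsto\partial_xc(a,b)\quad\text{and}\quad a\mapsto\partial_yc(a,b)\quad\text{are nonincreasing.}
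\end{equation}
We use $\mathcal P$ only through \eqref{mono}. The functions $c\,\one_{x<y}$ and $c\,\one_{x>y}$ inherit $(A2)$, $(A3)$ and \eqref{mono}, and exchanging the coordinates turns the second into a function of the first kind. Since $W_c^\eps$ and $\xi$ are additive in $c$, we may assume that
\begin{equation}\label{half}
c(x,y)=0\quad\text{for }x\geqslant y.
\end{equation}
The one assertion that is not additive is the formula for $\E\xi^2$, and we shall check it without \eqref{half}.

\subsubsection{The cost as an integral of distribution functions}

Let $\nu_a$ be the Stieltjes measure of the continuous nondecreasing function $-\partial_xc(a,\cdot)$ on the section of $\Omega$ at $a$. Define a measure on $\Omega$ by
\[
\mu(da,db)=\nu_a(db)\,da .
\]
A rectangle $[x,x']\times[y,y']\subset\Omega$ has the finite mass
\[
c(x',y)+c(x,y')-c(x,y)-c(x',y').
\]
These masses determine $\mu$. Hence we also have $\mu(da,db)=\nu^b(da)\,db$, where $\nu^b$ is the Stieltjes measure of $-\partial_yc(\cdot,b)$. By \eqref{half}, $\mu$ is carried by $\{a<b\}$. Since the $\nu_a$ have no atoms,
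\begin{equation}\label{null}
\mu\{(a,b):F(a)=G(b)\}=\int\nu_a(\{T(a)\})\,da=0 .
\end{equation}
Moreover,
\begin{equation}\label{triangle}
c(x,y)=\mu\{(a,b):a\geqslant x,\ b<y\}\qquad\text{for }(x,y)\in\Omega .
\end{equation}
Indeed, both sides vanish if $x\geqslant y$. If $x<y$, the right side is $\int_x^y\nu_a((a,y))\,da=-\int_x^y\partial_xc(a,y)\,da=c(x,y)$.

For $s,t\in[0,1]$, let
\[
\lambda_\eps(s,t)=\big(\min(s,1-\eps)-\max(t,\eps)\big)_+
\]
be the length of $(t,s]\cap[\eps,1-\eps]$. This function is $1$-Lipschitz in each variable, nondecreasing in $s$ and nonincreasing in $t$. It vanishes if $s\leqslant t$, and equals $s-t$ if $\eps\leqslant t\leqslant s\leqslant1-\eps$.

\begin{lemma}\label{rep}
If $F_0,G_0$ are any c.d.f.\ with $F_0^{-1}(1/2),G_0^{-1}(1/2)\in[-m,m]$, then
\[
W_c^\eps(F_0,G_0)=\int_\Omega\lambda_\eps\big(F_0(a),G_0(b)\big)\,d\mu(a,b).
\]
\end{lemma}

\begin{proof}
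By the condition on the medians, $(x,y)=(F_0^{-1}(u),G_0^{-1}(u))$ lies in $\Omega$ for all $u\in(0,1)$. The inequalities $a\geqslant x$, $b<y$ are equivalent to $G_0(b)<u\leqslant F_0(a)$. Integrate \eqref{triangle} in $u$ and apply Fubini's theorem.
\end{proof}

\subsubsection{The limiting variance}

Choose $M>m$ such that $F(m)<G(M)$ and $F(-M)<G(-m)$. Then $F(a)<G(b)$ on the set
\[
Q=\{a\leqslant m,\ b\geqslant M\}\cup\{a\leqslant-M,\ b\geqslant-m\}.
\]
Outside $Q$ our dominating function is
\[
w(a,b)=\sqrt{\min\big(F(a),1-G(b)\big)} .
\]

\begin{lemma}\label{weight}
$\int_{\Omega\setminus Q}w\,d\mu<\infty$.
\end{lemma}

\begin{proof}
A point outside $Q$ with $a<b$ satisfies $a>m$, or $b<-m$, or lies in $[-M,M]^2$. The set $\Omega\cap[-M,M]^2$ is a union of two rectangles, so it has finite mass. Next, $\sqrt{1-G(b)}=\int_0^1\one_{b<G^{-1}(u)}\frac{du}{2\sqrt{1-u}}$, so Fubini's theorem and \eqref{triangle} give
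\[
\int_{a\geqslant m}\sqrt{1-G(b)}\,d\mu=\int_{G(m)}^1\frac{c(m,G^{-1}(u))}{2\sqrt{1-u}}\,du .
\]
In the same way, $\sqrt{F(a)}=\int_0^1\one_{a\geqslant F^{-1}(u)}\frac{du}{2\sqrt u}$ gives
\[
\int_{b<-m}\sqrt{F(a)}\,d\mu=\int_0^{F(-m)}\frac{c(F^{-1}(u),-m)}{2\sqrt u}\,du .
\]
Both are finite by $(A3)$.
\end{proof}

Let $S=\{(a,b)\in\Omega:G(b)<F(a)\}$, a subset of $\Omega\setminus Q$. On $S$ we have $F(a)-G(b)\leqslant w^2\leqslant w$, so $W_c(F,G)<\infty$ by Lemmas \ref{rep} and \ref{weight}.

By \eqref{half}, the two marginals of the restriction of $\mu$ to $S$ have densities
\[
\nu_a\{b<T(a)\}=-\partial_xc(a,T(a)),\qquad \nu^b\{a>T^{-1}(b)\}=\partial_yc(T^{-1}(b),b).
\]
Thus \eqref{xi} reads
\begin{equation}\label{xiS}
\xi=\int_S\big(\one_{X\leqslant a}-F(a)\big)\,d\mu-\int_S\big(\one_{Y\leqslant b}-G(b)\big)\,d\mu .
\end{equation}
The integrands are centered, and their variances satisfy
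\begin{equation}\label{bern}
\max\big\{F(a)(1-F(a)),\,G(b)(1-G(b))\big\}\leqslant w(a,b)^2\quad\text{if }G(b)\leqslant F(a).
\end{equation}
By Lemma \ref{weight}, the $L^2$ norms of the integrands in \eqref{xiS}, and hence in \eqref{xi}, are integrable. So these integrals converge absolutely a.s., $\E\xi=0$, and $\|\xi\|_2<\infty$ by Minkowski's inequality.

The integrability of the $L^2$ norms in \eqref{xi} extends by addition to costs that do not satisfy \eqref{half}. If the densities exist and are positive, the substitutions $a=F^{-1}(u)$ and $b=G^{-1}(u)$ give
\[
\xi=-\int_0^1\nabla(u)^\top\zeta(u)\,du,\qquad
\zeta(u)=\left(\frac{\one_{X\leqslant F^{-1}(u)}-u}{h_X(u)},\ \frac{\one_{Y\leqslant G^{-1}(u)}-u}{h_Y(u)}\right)^{\!\top},
\]
with $\int_0^1\|\nabla(u)^\top\zeta(u)\|_2\,du<\infty$. Since $\E[\zeta(u)\zeta(v)^\top]=\Sigma(u,v)$, the Cauchy--Schwarz inequality and Fubini's theorem show that \eqref{sigma} converges absolutely and equals $\E\xi^2$.

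\subsubsection{Proof of the expansion}

For $(a,b)\in\R^2$ define the remainder
\begin{align*}
r_n(a,b)={}&\sqrt n\,\big[\lambda_{\eps_n}(\F_n(a),\G_n(b))-\lambda_{\eps_n}(F(a),G(b))\big]\\
&-\one_{G(b)<F(a)}\,\sqrt n\,\big[(\F_n-F)(a)-(\G_n-G)(b)\big].
\end{align*}

\noindent\textbf{Step 1: An exact decomposition.}
Consider the event that both empirical medians lie in $[-m,m]$, that $\F_n(m)\leqslant\G_n(M)$ and that $\F_n(-M)\leqslant\G_n(-m)$. Its probability tends to one, by the law of large numbers at the points $\pm m,\pm M$. On this event $\F_n(a)\leqslant\G_n(b)$ throughout $Q$, so $r_n$ vanishes on $Q$. Lemma \ref{rep} and \eqref{xiS} then give
\begin{equation}\label{decomp}
\sqrt n\,\big(W_c^{\eps_n}(\F_n,\G_n)-W_c^{\eps_n}(F,G)\big)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+\int_{\Omega\setminus Q}r_n\,d\mu .
\end{equation}

\noindent\textbf{Step 2: Domination.}
We claim that for all $n$, $a$ and $b$,
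\begin{equation}\label{dom}
\|r_n(a,b)\|_2\leqslant4\,w(a,b).
\end{equation}
The Lipschitz property gives
\[
|r_n(a,b)|\leqslant2\sqrt n\,|(\F_n-F)(a)|+2\sqrt n\,|(\G_n-G)(b)| .
\]
With \eqref{bern}, this proves \eqref{dom} when $G(b)\leqslant F(a)$, and in particular on the graph of $T$.

On the region $G(b)\geqslant F(a)$ we have $r_n(a,b)=\sqrt n\,\lambda_{\eps_n}(\F_n(a),\G_n(b))$. This can only increase when $b$ is lowered to $T(a)$, or when $a$ is raised to $T^{-1}(b)$. Therefore
\[
0\leqslant r_n(a,b)\leqslant\min\big\{r_n(a,T(a)),\ r_n(T^{-1}(b),b)\big\}.
\]
By the first case, the two variables on the right have norms at most $4\sqrt{F(a)}$ and $4\sqrt{1-G(b)}$ respectively. This proves \eqref{dom}.

\medskip
\noindent\textbf{Step 3: Conclusion.}
Fix $(a,b)$. If $F(a)<G(b)$, then $r_n(a,b)=0$ as soon as $\F_n(a)\leqslant\G_n(b)$. If $G(b)<F(a)$, then $r_n(a,b)=0$ as soon as
\[
\eps_n\leqslant G(b)<F(a)\leqslant1-\eps_n\quad\text{and}\quad\eps_n\leqslant\G_n(b)\leqslant\F_n(a)\leqslant1-\eps_n .
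\]
Since $F(a),G(b)\in(0,1)$, the law of large numbers gives $\P(r_n(a,b)\neq0)\to0$ in both cases. By \eqref{null}, these cases cover $\mu$-almost every point. The Cauchy--Schwarz inequality, \eqref{dom}, Lemma \ref{weight} and dominated convergence now yield
\[
\E\int_{\Omega\setminus Q}|r_n|\,d\mu\leqslant4\int_{\Omega\setminus Q}w(a,b)\sqrt{\P(r_n(a,b)\neq0)}\,d\mu(a,b)\longrightarrow0 .
\]
With \eqref{decomp}, this proves \eqref{expansion} and Theorem \ref{main}.\qed

\subsection{Proof of Corollary \ref{clt}}

Theorem \ref{main} applies by Proposition \ref{prop}. The central limit theorem for the i.i.d.\ variables $\xi_i$ gives the first two assertions, the first being the case $\eps_n=0$.

Changing the centering subtracts the constant $\beta_n$. This preserves the limit if $\beta_n\to0$. Conversely, if the limit is preserved, then $\beta_n$ is bounded by tightness. Each of its limit points is $0$, because no probability law is invariant under a nonzero translation.

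Finally, suppose that $n\eps_n$ is bounded. By additivity we may assume \eqref{half}. Since $0\leqslant\lambda_0-\lambda_\eps\leqslant\min(2\eps,\lambda_0)$, Lemma \ref{rep} gives
\[
0\leqslant\beta_n\leqslant\int_S\sqrt n\,\min(2\eps_n,w^2)\,d\mu .
\]
The integrand tends to $0$ and is at most $\sqrt{2n\eps_n}\,w$. So $\beta_n\to0$ by Lemma \ref{weight} and dominated convergence.\qed

\section{Appendix}\label{sec:app}

\subsection{Proof of Proposition \ref{prop}}

If the two tails come with different values of $m$, take the larger one. Then $(C1)$ and $(C2)$ hold for both tails, and $(A1)$ is immediate.

\smallskip
\noindent\textbf{Condition $(A2)$.} By $(C1)$, $c$ is continuous at the boundary points of $[m,\infty)^2$. Approaching them in the direction of the diagonal shows that $c(x,y)=\rho(|x-y|)$ on this closed quadrant. Thus $\rho(z)=c(m+z,m)$ is $\mathcal C_1$ on $[0,\infty)$, and $\rho'(0)=0$ because $c$ is minimal at $(m,m)$. It follows that $\rho(|x-y|)$ is $\mathcal C_1$ on $\R^2$. Its gradient agrees with that of $c$ on $[m,\infty)^2$; on the boundary, compute the partial derivatives from the right. The same argument applies to $(-\infty,-m]^2$. Since $\Omega$ is the union of these two closed quadrants and the closed cross, $(A2)$ follows.

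\smallskip
\noindent\textbf{Condition $(A3)$.} By symmetry it is enough to treat the two integrals near $u=1$, with $F$ the heavier tail. The function $\rho$ is nondecreasing, since by $\mathcal P$
\[
\rho'(z)=\partial_xc(m+z,m)\geqslant\partial_xc(m+z,m+z)=0 .
\]
For $u$ near $1$, $(FG4)$ gives $m\leqslant G^{-1}(u)\leqslant F^{-1}(u)$, so both numerators are at most $\rho(F^{-1}(u))$. Put $s=-\log(1-u)$ and $t=l(F^{-1}(u))$. Then $s=\psi_X\circ l^{-1}(t)$ and
\[
\frac{\rho(F^{-1}(u))}{\sqrt{1-u}}\,du=e^{t-s/2}\,ds .
\]
Integrating $(CFG)$ gives $s\geqslant2t+2\theta\log t-2K$ for large $t$, with $K$ a constant. For large $s$, either $t\leqslant s/4$, or $t>s/4$ and then $t-s/2\leqslant K-\theta\log(s/4)$. In both cases
\[
e^{t-s/2}\leqslant e^{-s/4}+e^K(s/4)^{-\theta},
\]
which is integrable at infinity because $\theta>1$.\qed

\subsection{The centering of the trimmed estimator}\label{sec:counter}

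Take $c(x,y)=(x-y)^2$, $X\sim\mathcal N(3,1)$ and $Y\sim\mathcal N(-3,1)$. Conditions $(FG)$ and $(C)$ hold in both tails, with $\tau_0=6$, $\tau_1=5$, $l(z)=2\log z$ and $\theta_1=0$. The Gaussian hazard rate satisfies $\psi_X'(z)\geqslant z-3$. Hence, for $z=e^{t/2}\geqslant5$,
\[
(\psi_X\circ l^{-1})'(t)=\tfrac12\,z\,\psi_X'(z)\geqslant5\geqslant2+4/t .
\]
So $(CFG)$ holds with $\theta=2$, in the left tail as well by symmetry.

Here $c(F^{-1}(u),G^{-1}(u))=36$ for all $u$, so $\beta_n=72\sqrt n\,\eps_n$. For $\eps_n=n^{-1/4}$, Theorem \ref{main} shows that $\sqrt n\,(W_c^{\eps_n}(\F_n,\G_n)-W_c(F,G))\to-\infty$ in probability.

\end{document}
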